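# Which Lags Are Enough: A Müntz Criterion for Causal Discovery under Long-term Carry-over Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects carry over indefinitely, every unrecorded time step is a potential confounder. We ask which recording schedules still determine the causal graph. We study acyclic linear Gaussian systems with equal noise variances, whose effects fade as arbitrary mixtures of exponentials, including power laws. Let $\Lambda$ be the set of lags between recorded times. We prove that the graph is identifiable throughout this class if and only if $\sum_{\tau\in\Lambda}1/\tau=\infty$. Thus recording at the perfect squares suffices, while recording at the perfect cubes does not. More generally, we determine the identifiability threshold for edge strength under every schedule, up to constant factors in the exponent. Edges of strength $\beta$ require $\Theta(\log(1/\beta))$ consecutive steps, however slowly the effects fade, but $\beta^{-\Theta(k)}$ steps at spacing $k\ge2$. Finally, the sample complexity is polynomial in $1/\beta$ if and only if no lag is missing.

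## 1 Introduction

An advertisement can affect sales long after it appears. Li et al. model such *long-term carry-over effects* by linear systems with infinitely many lags that share one directed acyclic graph (DAG). They point out that the unobserved past then confounds the present. Their method, LEVER, regresses out a few preceding steps, on the assumption that the lag coefficients obey a short linear recurrence such as exponential decay.

That assumption is fragile. If customers forget at different rates, the aggregate effect is a mixture of exponentials, which generally obeys no finite recurrence. The preceding steps may also be unavailable, because the system is recorded weekly or irregularly. We therefore ask: **at which times must such a system be recorded for its causal graph to be determined?**

Our contributions are as follows:

- We give a necessary and sufficient condition on an arbitrary schedule. It is the condition in Müntz's approximation theorem.
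- We introduce the *effective history* of a schedule. We prove, with upper and lower bounds, that it governs the weakest identifiable edge.
- We give an estimator that attains the static sample complexity $\beta^{-4}$, up to logarithms, from windows of logarithmic length. A single missing lag makes the sample complexity superpolynomial.

The main technical step is the lower bound. We construct two systems with an edge reversed whose recorded values have exactly the same law.

## 2 Related Work

Equal noise variances identify static Gaussian DAGs (Peters & Bühlmann, 2014), and a causal order can be found by repeatedly selecting the smallest conditional variance (Chen et al., 2019). Daskalakis et al. (2025) analyze the static sample complexity, including its $\beta^{-4}$ term.

Dallakyan (2023) and Veedu et al. (2024) apply this ordering principle to spectral densities, and we borrow their reduction to a single frequency. The closest finite-window guarantee is that of Veedu et al. It assumes autocovariances of order $\rho^{-\tau}$ and uses runs of length about $\beta^{-2}(1-1/\rho)^{-2}$. Their kernels need not be mixtures of exponentials, and their dependence on the dimension is better than ours. For our kernels, we remove the mixing assumption and reduce the run length to the optimal order $\log(1/\beta)$.

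Subsampling generally leaves causal structure underdetermined (Danks & Plis, 2013). Positive results use non-Gaussian noise (Gong et al., 2015; Tank et al., 2019) or proxy variables (Liu et al., 2023), in models of finite order. Reiter (2026) studies effect identification under temporally incomplete observations. That real characteristic roots can remove aliasing goes back to Phillips (1973). We know of no earlier characterization of the schedules that identify a causal graph with infinite memory.

Our tools have classical sources. Summing alternating moment sequences by polynomial approximation is the idea of Cohen et al. (2000). Building annihilating measures from Blaschke products is the standard proof of necessity in Müntz's theorem (Rudin, 1987, Chapter 15). Myers et al. (2008) used that theorem to prove non-identifiability in population genetics. Here an annihilating measure is not enough: covariances are nonlinear in the kernels, and the two systems must have different graphs.

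## 3 Theoretical Guarantees

### 3.1 Notation and System Model

We use the stationary Gaussian form of the model of Li et al. The row vector $X[t]\in\mathbb R^d$ satisfies
$$X[t]=\sum_{\tau\ge0}X[t-\tau]\,g(\tau)+\epsilon(t),\qquad t\in\mathbb Z,\tag{1}$$
where the noise entries are i.i.d. $\mathcal N(0,\sigma^2)$ and $\sigma>0$ is unknown.

**Assumption 1** (Common graph). *All $g(\tau)$ have the same support, a DAG $\mathcal G$.*

**Assumption 2** (Fading effects). *On each edge, $g_{ij}(\tau)=\pm\int_{[0,1]}\lambda^\tau\,d\mu_{ij}(\lambda)$ for a finite positive measure $\mu_{ij}$ and a fixed sign. Here $0^0=1$.*

For a directed path $p$, let $g_p$ be the convolution of its edge kernels. For a path with no edges, $g_p$ is the unit impulse.

**Assumption 3** (Finite energy). *For every node $j$, $\sum_{p\text{ ending at }j}\|g_p\|_{\ell^2}\le M$.*

We take $X$ to be the stationary solution obtained by summing the noise responses over paths. No mixing rate is assumed. For example, an edge kernel may decay like $(1+\tau)^{-\alpha}$ for any $\alpha>1/2$.

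Fix $d\ge5$ and $M>1$. Let $\mathcal C(\beta)$ contain the systems that satisfy Assumptions 1–3 and have $|g_{ij}(0)|\ge\beta$ on every edge. Constants $c,C>0$ depend only on $d$ and $M$, while $A\geq1$ is absolute. All three may change between occurrences.

Let $\Gamma(\tau)=\mathbb E\,X[t]^\top X[t+\tau]$. Suppose that the positive differences between recorded times form the set $\Lambda\subseteq\mathbb N=\{1,2,\dots\}$. Knowing the law of the recorded values is then equivalent to knowing $\Gamma$ on $\Lambda\cup\{0\}$.

**Objective.** We seek the *resolution* $\beta^*(\Lambda)$. This is the supremum of those $\beta>0$ for which two systems in $\mathcal C(\beta)$ with different graphs share $\Gamma$ on $\Lambda\cup\{0\}$. It is zero if there is no such pair.

### 3.2 Effective History

**Definition 1.** *Put $S_n=\sum_{\tau\in\Lambda,\ \tau>n}1/\tau$ and $S=S_0$. The effective history of $\Lambda$ is*
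$$\mathcal H(\Lambda)=\inf_{n\in\mathbb N\setminus\Lambda}n\,(1+S_n),\qquad\inf\emptyset=\infty.$$

A missing lag is therefore harmless if it is remote or is followed by many recorded lags.

**Theorem 1** (Resolution of a schedule). *For every $\Lambda\subseteq\mathbb N$,*
$$c\,e^{-A\mathcal H(\Lambda)}\ \le\ \beta^*(\Lambda)\ \le\ C\,e^{-\mathcal H(\Lambda)/3}.$$
*If $1\notin\Lambda$, then $\mathcal H(\Lambda)=1+S$ and $c\,e^{-2S}\le\beta^*(\Lambda)\le C\,e^{-S}$.*

**Corollary 1** (Müntz criterion). *If $\sum_{\tau\in\Lambda}1/\tau=\infty$, the recorded law determines the graph and every kernel. Otherwise, two systems whose graphs differ by the reversal of one edge have the same recorded law.*

### 3.3 The Cost of a Missing Lag

An experiment consists of independent runs. Each is recorded at a fixed finite set of times whose positive differences lie in $\Lambda$. Let $N^*(\Lambda,\beta)$ be the least total number of recorded steps with which some estimator recovers $\mathcal G$ with probability at least $2/3$ throughout $\mathcal C(\beta)$.

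**Theorem 2.** *For all sufficiently small $\beta$:*

*(a) $c\beta^{-4}\le N^*(\mathbb N,\beta)\le C\beta^{-4}\log^{2d+3}(1/\beta)$. The upper bound uses runs of length $O(\log(1/\beta))$.*

*(b) If a lag $r$ is missing from $\Lambda$, then $N^*(\Lambda,\beta)\ge\exp(c_r\beta^{-1/(2r)})$, where $c_r>0$ depends only on $r,d,M$.*

All proofs are in the Appendix.

## 4 Recovering the Graph

### 4.1 Covariance Refinement

We combine the recorded covariances so that they approximate the covariance of a static system with the same graph. The first step is a moment representation.

**Lemma 1.** *There is a matrix $\nu$ of signed measures on $[0,1]$, each of total variation at most $\sigma^2M^2$, such that $\Gamma(\tau)=(1+\tau)^d\int\lambda^\tau d\nu$ for all $\tau\ge0$.*

The transfer matrix $G(z)=\sum_\tau g(\tau)z^\tau$ extends analytically to $\mathbb C\setminus[1,\infty)$. Put $W=G(-1)$. On each edge, $W_{ij}=\pm\int d\mu_{ij}/(1+\lambda)$, so $\beta/2\le|W_{ij}|\le M$. The static covariance we want is
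$$\Sigma=\sigma^2(I-W)^{-\top}(I-W)^{-1}.$$
Let $\psi$ be the rational function with Taylor series $\sum_{\tau\ge1}(1+\tau)^d(-\lambda)^\tau$. Its only pole is at $-1$ and has order $d+1$.

**Lemma 2.** *$\Sigma=\Gamma(0)+\int\psi\,d(\nu+\nu^\top)$.*

For a polynomial $w(\lambda)=\sum_{\tau\in\Lambda\cup\{0\}}w_\tau\lambda^\tau$, define
$$\Sigma_w=\Gamma(0)+\sum_\tau\frac{w_\tau}{(1+\tau)^d}\big(\Gamma(\tau)+\Gamma(\tau)^\top\big).$$
Lemmas 1 and 2 give
$$\|\Sigma_w-\Sigma\|_{\max}\le2\sigma^2M^2\sup_{[0,1]}|\psi-w|.\tag{2}$$
Let $\varepsilon(\Lambda)$ be the infimum of $\sup_{[0,1]}|\psi-w|$ over these polynomials.

**Lemma 3.** *$\varepsilon(\Lambda)\le Ce^{-2\mathcal H(\Lambda)/3}$. If $1\notin\Lambda$, then $\varepsilon(\Lambda)\le Ce^{-2S}$.*

### 4.2 Structure Recovery

Given a symmetric estimate $\widehat\Sigma$, we repeatedly select the variable of smallest conditional variance given those already selected, as in Chen et al. (2019). We then regress each variable on its predecessors and keep the coefficients of magnitude above $\beta/4$.

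**Lemma 4.** *Let $\beta\le M$. For a system in $\mathcal C(\beta)$, this procedure returns $\mathcal G$ whenever $\|\widehat\Sigma-\Sigma\|_{\max}\le c\sigma^2\beta^2$.*

## 5 Examples

**Recording schedules.** Theorem 1 gives the following resolutions.

| Recorded times | $\mathcal H$ | $\beta^*$ |
|---|---|---|
| $0,1,\dots,L$ | $L+1$ | $e^{-\Theta(L)}$ |
| $0,k,\dots,kL$, with $k\ge2$ | $k^{-1}\log L+O(1)$ | between $cL^{-2/k}$ and $CL^{-1/k}$ |
| All multiples of $k$ | $\infty$ | $0$ |
| $1,4,9,16,\dots$ | $\infty$ | $0$ |
| $1,8,27,64,\dots$ | finite | positive |

Differences of squares include every odd number above 1. For cubes, $b^3-a^3\ge(b-a)b^2$ makes the sum of reciprocals converge.

**Comparison with lag regression.** LEVER regresses $X[t]$ on $L$ preceding steps. It then scores an order by the sum of the successive conditional variances of the residuals. This can require about $\beta^{-2}$ lags, even for exponential decay.

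Take $\sigma=1$ and the chain $1\to2\to3$ with
$$g_{12}(\tau)=\beta\mathbf 1_{\tau=0}+\sqrt{1-\lambda^2}\,\lambda^\tau,\qquad g_{23}(\tau)=\beta\mathbf 1_{\tau=0}+(1-\lambda)^2\lambda^\tau.$$
As $\lambda\uparrow1$, the energy in Assumption 3 stays bounded. The covariances converge to those of
$$X_1=\epsilon_1,\qquad X_2=\beta X_1+\xi+\epsilon_2,\qquad X_3=\beta X_2+\epsilon_3,$$
where $\xi$ is an independent standard normal variable that is constant in time.

Given $L$ lags, $\xi$ has conditional variance $v=1/(L+1)$. The residuals therefore form a static chain with noise variances $1,1+v,1$. With $b=1+\beta^2(1+v)$,
$$\operatorname{Score}(1,3,2)-\operatorname{Score}(1,2,3)=(b-1)(b-1-v)/b.$$
This is negative when $\beta^2(L+2)<1$, and by continuity it remains negative for $\lambda$ near 1.

Here $g(\tau)=\lambda g(\tau-1)$ for $\tau\ge2$. Taking $L=1$ and $\beta=1/2$ thus shows that Theorem 6 of Li et al. fails as stated. Its proof treats past noise as independent of the lagged regressors. We do not use that theorem.

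## 6 Limitations

We do not determine the exact constant in the exponent of Theorem 1, and we have not optimized the dependence on $d$. Assumption 2 excludes oscillating kernels. The lower bounds are worst-case statements and use Gaussian noise.

## 7 Conclusion

For carry-over effects that fade as mixtures of exponentials, the effective history of a schedule determines which edges it can resolve. The graph is always identifiable exactly when the reciprocals of the recorded lags have a divergent sum. Slow decay costs only a logarithmic window, whereas one missing lag rules out polynomial sample complexity.

## References

- Chen, Drton & Wang (2019). On causal discovery with an equal-variance assumption. *Biometrika*.
- Cohen, Rodriguez Villegas & Zagier (2000). Convergence acceleration of alternating series. *Experimental Mathematics*.
- Dallakyan (2023). On learning time series summary DAGs: A frequency domain approach. arXiv:2304.08482.
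- Danks & Plis (2013). Learning causal structure from undersampled time series. *NIPS Workshop on Causality*.
- Daskalakis, Kandiros & Yao (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.
- DeVore & Lorentz (1993). *Constructive Approximation*.
- Gong, Zhang, Schölkopf, Tao & Geiger (2015). Discovering temporal causal relations from subsampled data. *ICML*.
- Li, Liu, Zhao, Tan, Li, Xu, Hu, Zhou & Tan. Influence without confounding: Causal discovery from temporal data with long-term carry-over effects.
- Liu et al. (2023). Causal discovery from subsampled time series with proxy variables. arXiv:2305.05276.
- Myers, Fefferman & Patterson (2008). Can one learn history from the allelic spectrum? *Theoretical Population Biology*.
- Peters & Bühlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*.
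- Phillips (1973). The problem of identification in finite parameter continuous time models. *Journal of Econometrics*.
- Reiter (2026). $P$-stationary structural equation modeling: Causal effect identification under temporally incomplete observations. arXiv:2611.02252.
- Rudin (1987). *Real and Complex Analysis*, third edition.
- Tank, Fox & Shojaie (2019). Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*.
- Veedu, Deka & Salapaka (2024). Information theoretically optimal sample complexity of learning dynamical directed acyclic graphs. *AISTATS*.

## A Appendix

### A.1 Proofs for Graph Recovery

#### A.1.1 Proof of Lemma 1

Let $(U_1,\dots,U_\ell)$ be uniform on the probability simplex. The multinomial theorem and the Dirichlet moment formula show that the convolution of $\lambda_1^\tau,\dots,\lambda_\ell^\tau$ equals $\binom{\tau+\ell-1}{\ell-1}\mathbb E(\sum_iU_i\lambda_i)^\tau$. A path with $\ell\ge1$ edges therefore has $g_p(\tau)=\pm\binom{\tau+\ell-1}{\ell-1}\int\lambda^\tau d\rho$ for a positive measure $\rho$ on $[0,1]$. Hence
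$$g_p(s+\tau)=g_p(s)\,\frac{\int\lambda^{s+\tau}d\rho}{\int\lambda^sd\rho}\prod_{i=1}^{\ell-1}\Big(1+\frac{\tau}{s+i}\Big).$$

Consider sequences of the form $\mathbb E\xi^\tau$, with $\xi$ a random variable in $[0,1]$. They are closed under products and convex combinations. They include the ratio of integrals above, the sequence $1/(1+\tau)$, and, for $a\ge1$,
$$\frac{1+\tau/a}{1+\tau}=\frac1a+\Big(1-\frac1a\Big)\frac1{1+\tau}.$$
Thus $g_p(s+\tau)=g_p(s)(1+\tau)^d\,\mathbb E\xi_{p,s}^\tau$ for some $\xi_{p,s}\in[0,1]$. For a path with no edges, this holds with $\xi_{p,s}=0$.

Now $\Gamma_{ij}(\tau)=\sigma^2\sum_{p',p}\sum_{s\ge0}g_{p'}(s)g_p(s+\tau)$, where $p'$ and $p$ have a common origin and end at $i$ and $j$ respectively. Substitution gives the representation. By Cauchy–Schwarz, the total variation is at most $\sigma^2\sum_{p',p}\|g_{p'}\|_2\|g_p\|_2\le\sigma^2M^2$. ∎

#### A.1.2 Proof of Lemma 2

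Put $T=(I-G)^{-1}=\sum_{k<d}G^k$. On the unit circle, the spectral density $f=\sigma^2T^*T$ is integrable and has Fourier coefficients $\Gamma(\tau)$. It is continuous at $-1$, where it equals $\Sigma$. Its Abel means there are $\Gamma(0)+\int\psi(r\lambda)\,d(\nu+\nu^\top)$. Let $r\uparrow1$. ∎

#### A.1.3 Proof of Lemma 3

Let $\varepsilon_n$ be the uniform distance on $[0,1]$ from $\lambda^n$ to the allowed polynomials. It vanishes for $n\in\Lambda\cup\{0\}$. For other $n$ we recall a classical estimate (DeVore & Lorentz, 1993, Chapter 11).

By the Gram determinant formula, the $L^2[0,1]$ distance from $1$ to the span of distinct powers $x^{a_i}$, with $a_i>0$, is $\prod_i a_i/(a_i+1)$. Take $a_i=(\tau_i/n-1)/2$ for finitely many $\tau_i\in\Lambda$ exceeding $n$. Integrate the error over $[0,x]$, apply Cauchy–Schwarz, divide by $\sqrt x$, and set $x=\lambda^{2n}$. Exhausting $\Lambda$ gives
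$$\varepsilon_n\le\prod_{\tau\in\Lambda,\ \tau>n}\frac{\tau-n}{\tau+n}\le e^{-2nS_n}\le e^{2n-2\mathcal H}.\tag{3}$$

The Taylor coefficients $b_j$ of $\psi$ at $1/2$ satisfy $|b_j|\le C(j+1)^d(2/3)^j\le C(2/e)^j$. Write the Taylor polynomial of degree $L$ as $\psi_L=\sum_{n\le L}a_n\lambda^n$. Then, for $x\ge0$,
$$\sup_{[0,1]}|\psi-\psi_L|\le Ce^{-L},\qquad\sum_n|a_n|x^n\le\sum_{j\le L}|b_j|(x+\tfrac12)^j.\tag{4}$$
Use (4) with $x=e^2$, noting that $2e+1/e<e^2$. This gives
$$\varepsilon(\Lambda)\le Ce^{-L}+\sum_n|a_n|\varepsilon_n\le Ce^{-L}+Ce^{2L-2\mathcal H}.$$
Choose $L=\lceil2\mathcal H/3\rceil$, or let $L\to\infty$ if $\mathcal H=\infty$.

If $1\notin\Lambda$, then $S_n\ge S-\log n$. Put $L=\lceil2S\rceil$. We may assume that $S$ is finite and large enough that $L^2e^{-S}\le1/4$. By (3), $\varepsilon_1\le e^{-2S}$, and $\varepsilon_n\le(n^2e^{-2S})^n\le4^{-n}e^{-2S}$ for $2\le n\le L$. Now (4) with $x=1/4$ gives $\varepsilon(\Lambda)\le Ce^{-2S}$. ∎

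#### A.1.4 Proof of Lemma 4

Suppose the selected set $U$ contains all ancestors of its members. Under $\Sigma$, the conditional variance of $j\notin U$ is $\sigma^2\sum_{i\notin U}((I-W)^{-1})_{ij}^2$. It equals $\sigma^2$ if all parents of $j$ lie in $U$.

Otherwise, let $i$ be the last parent outside $U$ in a topological order. The edge $i\to j$ is then the only path from $i$ to $j$, so the conditional variance is at least $\sigma^2(1+\beta^2/4)$.

The eigenvalues of $\Sigma/\sigma^2$ lie in $[c,C]$. Conditional variances and regression coefficients are thus uniformly Lipschitz near $\Sigma/\sigma^2$. For a small enough constant in the hypothesis, their errors are below $\sigma^2\beta^2/8$ and $\beta/4$ respectively. By induction the selected order is topological. The true regression coefficients are then the entries of $W$, so thresholding returns $\mathcal G$. ∎

### A.2 Construction of Indistinguishable Systems

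Throughout this section, $\mathcal H(\Lambda)<\infty$, and $n\notin\Lambda$ attains the infimum in Definition 1.

We identify a finite signed measure $\mu$ on $[0,1/2]$ with the kernel
$$\mu(z)=\int\frac{d\mu(\lambda)}{1-\lambda z}=\sum_{\tau\ge0}\mu_\tau z^\tau,$$
and write $\|\mu\|$ for its total variation. The unit atom at $s$ is $E_s=1/(1-sz)$. Let $\mathcal M$ be the space of signed measures on $[0,\theta]$, where the absolute constant $\theta\le1/8$ is chosen below.

Identities involving a bar, which denotes complex conjugation, hold on $|z|=1$. We write $|\varphi|_1$ for the sum of the absolute Fourier coefficients of $\varphi$, and $[\varphi]_+$ for its part with nonnegative powers of $z$. Comparing coefficients and taking partial fractions gives two rules.

- **(R1)** Let $\mu\in\mathcal M$, and let $\varphi$ be a real power series with $|\varphi|_1<\infty$. Then $[\mu\bar\varphi]_+$ is the measure $\varphi(\lambda)\,d\mu(\lambda)$. It lies in $\mathcal M$ and has norm at most $|\varphi|_1\|\mu\|$.
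- **(R2)** If $s$ lies outside the support of $\mu$, the product $E_s\mu$ is the measure $\frac{\lambda}{\lambda-s}\,d\mu(\lambda)+\big(\int\frac{s}{s-\lambda}\,d\mu\big)E_s$.

#### A.2.1 A Kernel That Vanishes at the Recorded Lags

**Lemma 5.** *There are an absolute constant $A_0\ge1$ and a kernel $\delta\in\mathcal M$ such that, with $K=A_0^ne^{2nS_n}$:*

*(a) $\delta_\tau=0$ for $\tau\in\Lambda\cup\{0\}$, and $\|\delta\|\le A_0^n$.*

*(b) $\eta=z^n(1+\delta)$ lies in $\mathcal M$, and $\|\eta\|\le K$.*

*(c) $\delta=z^nu$, where $u$ and $1/u$ are power series and $|1/u|_1\le K$.*

*Proof.* Let $J$ consist of the $3n-3$ integers in $(-n,2n)$ other than $0$ and $n$. Define
$$B(\zeta)=\prod_{\tau\in\Lambda,\ \tau>n}\frac{\tau-\zeta}{\tau+\zeta},\qquad h(\zeta)=\Big(1+\frac{\zeta}{2n}\Big)^{-3n}\prod_{j\in J}\Big(1-\frac\zeta j\Big),\qquad F=hB.$$
These functions are analytic for $\operatorname{Re}\zeta>-n-1$, and $F(0)=1$.

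*Bounds on $h$.* If $\operatorname{Re}\zeta\ge-n-\frac12$, then $|\zeta+2n|\ge n/2$. Hence $|\zeta-j|\le9|\zeta+2n|$ for $j\in J$, and $1+|\zeta|\le7|\zeta+2n|$. Also $\prod_{j\in J}|j|=(n-1)!(2n-1)!/n\ge A^{-n}n^{3n}$. On this half-plane, therefore,
$$|h(\zeta)|\le A^n(1+|\zeta|)^{-3}.\tag{5}$$
Since $j\mapsto n-j$ permutes $J$, we have $|h(n)|=(2/3)^{3n}$.

*Bounds on $B$.* We have $|B|\le1$ on the right half-plane. For $0\le x\le n+\frac12$,
$$|B(-x+iy)|\le1/B(x)\le e^{2n+2xS_n}.\tag{6}$$
The first inequality holds factor by factor. For the second, $\log(1/B(x))-2xS_n$ is at most
$$2\sum_{\tau>n}\Big(\operatorname{artanh}\frac x\tau-\frac x\tau\Big)\le4\int_x^\infty\Big(\operatorname{artanh}\frac xv-\frac xv\Big)dv=4x(1-\log2)\le2n.$$
On the line $\operatorname{Re}\zeta=\frac12$,
$$|B(\tfrac12+iy)|\le\exp\Big(-\sum_{\tau\in\Lambda,\ \tau>n}\frac{\tau}{(\tau+\frac12)^2+y^2}\Big)\le A(1+|y|)e^{-S_n}.\tag{7}$$
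Indeed, each summand falls short of $1/\tau$ by at most $2\tau^{-2}+\min(\tau^{-1},y^2\tau^{-3})$. These shortfalls sum to at most $A+\log(1+|y|)$.

*Laplace inversion.* By (5) and (6), $F(\zeta)=\int_0^\infty e^{-\zeta t}\phi(t)\,dt$ for $\operatorname{Re}\zeta>-n-\frac12$. Here $\phi$ is real, and
$$\phi(t)=\frac1{2\pi}\int_{\mathbb R}e^{(x+iy)t}F(x+iy)\,dy\qquad\text{for every }x\ge-n-\tfrac12.$$
Put $t_0=2S_n$. Taking $x=\frac12$ and $x=-n-\frac12$, and using (5)–(7), gives
$$|\phi(t)|\le A^n\min\big\{e^{(t-t_0)/2},\ e^{-(n+1/2)(t-t_0)}\big\}.$$
Consequently $\int|\phi|\le A^n$ and $\int e^{nt}|\phi|\le A^ne^{2nS_n}$.

Push forward $\phi(t)\,dt$ and $\theta^{-n}e^{nt}\phi(t)\,dt$ under $t\mapsto\theta e^{-t}$. Add to each an atom at $0$ that makes its total mass zero, and call the results $\delta$ and $\eta$. Then $\delta_0=\eta_0=0$, and for $\tau\ge1$,
$$\delta_\tau=\theta^\tau F(\tau),\qquad\eta_\tau=\theta^{\tau-n}F(\tau-n).$$
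Since $F$ vanishes on $J\cup\Lambda$ and $F(0)=1$, parts (a) and (b) follow once $A_0$ is large enough in terms of $\theta$.

*Invertibility.* By (6), $|F(n)|\ge A^{-n}e^{-2nS_n}$. Any other positive integer $m$ with $F(m)\ne0$ satisfies $m\ge2n$ and $m\notin\Lambda$. The minimality of $n$ gives
$$|B(m)|\le e^{-2mS_m}\le e^{2m}e^{-2nS_n}.$$
Thus $|F(m)/F(n)|\le A^ne^{2m}\le A_1^{m-n}$ for an absolute constant $A_1$, because $m\ge2n$.

Choose $\theta=\min\{1/8,\,1/(3A_1)\}$. Then $u=z^{-n}\delta$ is a power series with $|u/\delta_n-1|_1\le1/2$. A geometric series gives $|1/u|_1\le2/|\delta_n|\le K$, after enlarging $A_0$. ∎

#### A.2.2 Producing Prescribed Covariances

The next lemma shows that products with $\delta$ can imitate both white noise and an exponential carry-over effect.

**Lemma 6.** *There is $P\in\mathcal M$ with $\|P\|\le3A_0^nK^2$ and*
$$P\bar\delta+\bar P\delta=1.$$
*For every $s\in(\theta,1/2]$, there are also $Q\in\mathcal M+\mathbb RE_s$ and $Q'\in\mathcal M$ with $Q\bar\delta+\overline{Q'}\delta=E_s$.*

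*Proof.* Let $U$ be the real power series with $U+\bar U=|u|^{-2}$, so that $|U|_1\le K^2$. Let $q$ be the truncation of $1/u$ to degree $n$, and put $v=z^n\bar q=[z^n/\bar u]_+$. Define
$$P=\delta\,(U+v-\bar v).$$
This is a power series, because $\delta\bar v=uq$. It satisfies $P\bar\delta+\bar P\delta=|u|^2(U+\bar U)=1$.

To see that $P\in\mathcal M$, substitute $\delta U=z^n/\bar u-\delta\bar U$ and apply $[\cdot]_+$:
$$P=v(1+\delta)-[\delta(\bar U+\bar v)]_+=[\eta\bar q]_+-[\delta(\bar U+\bar v)]_+.$$
By (R1), $P\in\mathcal M$ and $\|P\|\le K^2+A_0^n(K^2+K)\le3A_0^nK^2$.

For the second claim, Lemma 5(c) gives $\delta(s)\ne0$. Put
$$a=P(s)/\delta(s),\qquad Q=E_s(P+a\delta),\qquad Q'=\bar E_s(P-a\delta).$$
The required identity follows by expansion. Rule (R2) gives $Q\in\mathcal M+\mathbb RE_s$. For $k\ge1$, the coefficient of $z^{-k}$ in $Q'$ is $s^k(P(s)-a\delta(s))=0$. Hence $Q'=[Q']_+\in\mathcal M$ by (R1). ∎

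#### A.2.3 Reversing an Edge

**Lemma 7.** *For some $\beta\ge cA_0^{-2n}e^{-2nS_n}$, there are two systems in $\mathcal C(\beta)$ whose graphs differ by the reversal of one edge and whose covariances agree on $\Lambda\cup\{0\}$. They have $\sigma=1$ and edge kernels of $\ell^1$ norm at most $A$. At every lag $\tau\ge0$, their covariances differ entrywise by at most $2\cdot8^{-\tau}$.*

*Proof.* Nodes $3,4,5$ are sources, each pointing to both $1$ and $2$. Any further nodes are isolated. Let $\kappa\in(0,1)$ be small in terms of $M$, and set $\beta=\kappa/(2A_0^nK)$.

Put $s_1=1/4$, $s_2=1/2$ and $\chi_j=-(\beta+\gamma E_{s_j})$, where $\gamma>0$ is chosen last. System $+$ has the edge $1\to2$ with kernel $\chi_2$. System $-$ has the edge $2\to1$ with kernel $\chi_1$.

*The discrepancy.* The noises $\epsilon_1,\epsilon_2$ contribute the following spectral matrices to $(X_1,X_2)$:
$$\Phi_+=\begin{pmatrix}1&\chi_2\\ \bar\chi_2&1+|\chi_2|^2\end{pmatrix},\qquad\Phi_-=\begin{pmatrix}1+|\chi_1|^2&\bar\chi_1\\ \chi_1&1\end{pmatrix}.$$
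Since $|E_s|^2=(E_s+\bar E_s-1)/(1-s^2)$, we can write
$$\Phi_--\Phi_+=Z+Z^*,\qquad Z=\tfrac12\beta^2\operatorname{diag}(1,-1)+\gamma Z'.$$
The entries in column $j$ of $Z'$ are real combinations of $1$ and $E_{s_j}$, with coefficients that stay bounded as $\gamma\to0$. In particular, $Z'_{12}=E_{s_2}$ and $Z'_{21}=-E_{s_1}$.

Apply Lemma 6 entrywise to write $Z=\bar\delta\,\mathbf Q+\delta\,\overline{\mathbf Q'}$. Set
$$\Delta=\frac{\kappa\,\delta}{\|\delta\|},\qquad Y=\frac{\|\delta\|}{2\kappa}\big(\mathbf Q+\mathbf Q'^\top\big).$$
Then
$$\Phi_--\Phi_+=2\big(\bar\Delta Y+\Delta Y^*\big).\tag{8}$$
Moreover, $Y_{ij}\in\mathcal M+\mathbb RE_{s_j}$, and for small $\gamma$,
$$\|Y_{ij}\|\le\frac{\beta^2\|\delta\|\|P\|}{2\kappa}+O(\gamma)\le\frac{3\kappa}8+O(\gamma)\le\kappa.$$

*Cancelling the discrepancy.* Let $D_j$ be the sum of $\kappa E_{s_j}$ and the total variation measures of $Y_{1j}$, $Y_{2j}$ and $\Delta$. We prescribe the total responses of $(X_1,X_2)$ to the three sources to be $V_\pm=V_0\pm\Delta\Omega$, where
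$$V_0=\begin{pmatrix}D_1+Y_{11}&D_2+Y_{12}\\ D_1+Y_{21}&D_2+Y_{22}\\ D_1&D_2\end{pmatrix},\qquad\Omega=\begin{pmatrix}1&0\\0&1\\-1&-1\end{pmatrix}.$$
Since $\Omega^\top V_0=Y$, equation (8) gives $V_+^*V_+-V_-^*V_-=\Phi_--\Phi_+$. The spectral density $\Phi_\pm+V_\pm^*V_\pm$ of $(X_1,X_2)$ is therefore the same in both systems.

The sources are independent white noises in both systems, and their cross-spectrum with $(X_1,X_2)$ is $V_\pm$. So the only covariance difference at lag $\tau\ge0$ is the block $2\Delta_\tau\Omega$. It vanishes on $\Lambda\cup\{0\}$, and $|\Delta_\tau|\le8^{-\tau}$.

*Checking the assumptions.* Fix one of the two systems. Write $V$ for its response matrix and $i\to j$ for its edge between nodes $1$ and $2$. Each entry $V_{al}$ is a measure on $[0,\theta]\cup\{s_l\}$. It dominates $\kappa E_{s_l}$ and has mass at most $6\kappa$. The prescribed responses to source $a$ are realized by the edge kernels
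$$G_{ai}=V_{ai},\qquad G_{aj}=V_{aj}-\chi_jV_{ai}=V_{aj}+\beta V_{ai}+\gamma E_{s_j}V_{ai}.$$
The support of $V_{ai}$ is at distance at least $1/8$ from $s_j$. By (R2), as measures,
$$E_{s_j}V_{ai}\ge-4V_{ai}-24\kappa E_{s_j}.$$
For $\gamma\le\beta/48$, it follows that $G_{aj}\ge\frac\kappa2E_{s_j}$.

Every edge kernel is thus, up to sign, a positive measure of mass at least $\beta$ with an atom at a positive point. This gives Assumptions 1 and 2 and the required edge strength. All these measures have mass $O(\kappa)$ on $[0,1/2]$, so the kernels have $\ell^1$ norm $O(\kappa)$. The sums in Assumption 3 are therefore $1+O(\kappa)\le M$. ∎

### A.3 Proofs of the Main Results

#### A.3.1 Proof of Theorem 1

Suppose $C\varepsilon(\Lambda)<\beta^2\le M^2$ for a sufficiently large $C$. By (2) and Lemma 4, a single polynomial $w$ lets us recover the graph of every system in $\mathcal C(\beta)$ from $\Sigma_w$. This matrix depends only on the recorded covariances. Since $\beta^*\le M$ always holds, we get $\beta^*(\Lambda)\le C\sqrt{\varepsilon(\Lambda)}$. Lemma 3 now gives both upper bounds.

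The lower bounds are trivial when $\mathcal H=\infty$. Otherwise, Lemma 7 gives
$$\beta^*(\Lambda)\ge cA_0^{-2n}e^{-2nS_n}\ge ce^{-A\mathcal H}.$$
If $1\notin\Lambda$, then $m(1+S_m)\ge m+S-\log m\ge1+S$ for every $m\ge1$. We may therefore take $n=1$, which gives $\mathcal H=1+S$ and $\beta^*(\Lambda)\ge ce^{-2S}$. ∎

#### A.3.2 Proof of Corollary 1

The quantities $S$ and $\mathcal H$ are finite together. If they are finite, apply Lemma 7.

If they are infinite, Theorem 1 identifies the graph. By (3), every monomial is a uniform limit of allowed polynomials. Lemma 1 then determines every $\Gamma(\tau)$, and hence the spectral density $f$.

Let $\mathrm{pa}$ be the parent set of $j$. We have $f(I-G)=\sigma^2T^*$, and $T_{ji}=0$ for $i\in\mathrm{pa}$. The kernels are therefore determined by $G_{\mathrm{pa},j}=f_{\mathrm{pa},\mathrm{pa}}^{-1}f_{\mathrm{pa},j}$. ∎

#### A.3.3 Proof of Theorem 2

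*Upper bound in (a).* Take $w=\psi_L$ with $L=\lceil2\log(1/\beta)+C\rceil$. By (4), the bias (2) is at most half the tolerance in Lemma 4, and $\sum_\tau|w_\tau|\le CL^{d+1}$.

Use $m$ runs of length $L+1$, and estimate $\Gamma(\tau)$ by averaging $X[0]^\top X[\tau]$ over runs. Each entry has root mean square error at most $\sqrt2\,\sigma^2M^2/\sqrt m$. By the triangle inequality and Chebyshev's inequality, $m=\lceil C\beta^{-4}L^{2d+2}\rceil$ runs suffice.

*A testing bound.* Consider two systems with $\sigma=1$ whose edge kernels have $\ell^1$ norm at most $A$. Since $f^{-1}=(I-G)(I-G)^*$, their spectral densities are at least $cI$. The same then holds for the covariance matrices $C_\pm$ of any experiment. With $N$ recorded steps, the symmetrized Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}\big[(C_+-C_-)(C_-^{-1}-C_+^{-1})\big]\le C\|C_+-C_-\|_F^2\le CN\sum_{\tau\in\Lambda\cup\{0\}}\|\Gamma_+(\tau)-\Gamma_-(\tau)\|_F^2.\tag{9}$$
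If the graphs differ and an estimator succeeds on both with probability at least $2/3$, Pinsker's inequality forces this divergence to be at least $2/9$.

*Lower bound in (a).* Compare a single edge $1\to2$ with a single edge $2\to1$, each with kernel $g(\tau)=\beta^{\tau+1}$. The spectral densities differ uniformly by $O(\beta^2)$. Parseval's identity and (9) give $N\ge c\beta^{-4}$.

*Part (b).* Apply Lemma 7 to $\Lambda'=\{1,\dots,L\}\setminus\{r\}$. For this set, $S_r\le\log L$. For large $L$ the infimum in Definition 1 is thus attained at $n=r$, and the two systems have edge strength at least $c_rL^{-2r}$. They lie in $\mathcal C(\beta)$ when $L=\lfloor(c_r/\beta)^{1/(2r)}\rfloor$.

Since $r\notin\Lambda$, their covariances agree at every lag in $\Lambda\cup\{0\}$ up to $L$. The sum in (9) is therefore at most $C\,64^{-L}$. Hence $N\ge c\,64^L$, which proves (b) after decreasing $c_r$. ∎
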